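# Simultaneous domination of oracle least squares fits in semiparametric regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection methods for semiparametric regression are judged against the oracle, the least squares fit on the covariates with nonzero effects. We ask whether one estimate can have smaller risk than the least squares fit of every candidate model, at every regression function. For Gaussian errors we show that this is possible, and that the relevant measure of separation between two candidates is the sum of the sines of their principal angles. A two-step estimate strictly dominates all $M$ candidates once these sums reach $66+32\log(M-1)$. The usual remainder of order $\log M$ in the oracle inequality then disappears. For two candidates of equal dimension, the condition is necessary up to a universal constant. Under the sparse Riesz condition with eigenvalue ratio $C$, a multiple of $\sqrt C\log p$ basis functions per curve suffices for any non-nested family of supports, and this order cannot be lowered. As a consequence, the finite-sample minimax risk of sparse additive sieve regression equals the oracle risk exactly.

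**Keywords:** Exponential weights; Oracle estimate; Principal angles; Semiparametric regression; Stein estimation

## 1. Introduction

A semiparametric model lets some covariates act linearly and others through unspecified curves. When few covariates matter, the customary benchmark is an oracle that knows which ones they are and fits them by least squares.

Consider the model

$$Y=\sum_{j=1}^{p_1}\beta_jX_j+\sum_{j=p_1+1}^{p}f_j(X_j)+\varepsilon ,\tag{1}$$

in which an intercept may be counted among the parametric terms. Dai and Ma (2012) expand each $f_j$ in $s_j$ basis functions and select covariates by iterated penalization. In 14 of the 16 scenarios of their Table 1, the resulting estimate has a smaller median prediction error than the full oracle. They attribute this in part to the many basis coefficients that the oracle must estimate. This suggests a question. With enough basis functions, can an estimate beat the oracle *whichever candidate support is the true one, and whatever the effects are*?

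The oracle property of penalized estimates (Fan and Li 2001; Zou 2006) does not answer it. That property is pointwise and asymptotic, and in parametric models it comes with poor worst-case risk (Leeb and Pötscher 2008). For $K$ active groups of size $s$, the minimax risk is known to have order $\sigma^2K\{s+\log(ep/K)\}$ (Lounici et al. 2011). A rate cannot decide a comparison with the oracle risk $\sigma^2Ks$.

The sharpest finite-sample comparisons come from aggregation. Leung and Barron (2006) prove that an exponentially weighted average of $M$ least squares fits has risk within $4\sigma^2\log M$ of the best one. Extensions cover shrinkage estimates (Leung 2004), affine estimates (Dalalyan and Salmon 2012; Dai et al. 2014) and group sparsity (Rigollet and Tsybakov 2012). Bellec (2018) shows that the order $\log M$ is optimal for certain projections of rank one. Bellec and Yang (2020) reduce the remainder to a constant multiple of $\sigma^2$ for ordered smoothers. All these remainders are positive.

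Shrinkage theory gives exact domination, but of one fixed competitor. The multiple shrinkage estimates of George (1986) improve on the unrestricted fit. Asymptotically, so do the averages of Hansen (2014) over nested groups of regressors. Neither is claimed to improve on a correct submodel. In orthogonal designs, blockwise Stein rules come within a positive remainder per block of the oracle (Cai 1999).

The present study differs from these in three ways. First, it gives one estimate whose risk lies strictly below that of every candidate at every mean vector, with no remainder. We know of no earlier result of this form. Second, it identifies the geometric quantity that permits such domination, for arbitrary designs, and gives converses. Third, it determines a high-dimensional minimax risk exactly. The construction combines the risk identity of Leung and Barron with shrinkage fields of the type studied by Bock (1975) and Stein (1981). As in Q-aggregation (Dai et al. 2014), it retains a negative variance term. The new observation is that this variance and the gain from shrinkage cannot both be small while the weights are undecided.

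Section 2 describes the estimate, and Section 3 states its properties and the converses. Section 4 gives examples and Section 5 a discussion. Proofs are in the Appendix.

## 2. Two-step estimation

We condition on the covariates and write $\mathbf Y=\mu+\varepsilon\in\mathbb R^n$. The mean $\mu$ is unrestricted, so sieve approximation error and other misspecification are allowed. Let $\mathbf Z_j$ be the $n\times s_j$ matrix of basis values for covariate $j$, with $s_j=1$ for $j\le p_1$. For $A\subset\{1,\dots,p\}$, let $S_A$ be the column space of $\mathbf Z_A=(\mathbf Z_j,\ j\in A)$. Denote its dimension by $d_A$ and its orthogonal projection by $P_A$.

The risk of an estimate is $R(\hat\mu,\mu)=E\|\hat\mu-\mu\|^2$. The least squares fit $P_A\mathbf Y$ has risk

$$R_A(\mu)=\|(I-P_A)\mu\|^2+\sigma^2d_A .$$

Let $\mathcal A$ be a family of $M\ge2$ candidate supports. We call $\hat\mu$ a *common dominator* of $\mathcal A$ if

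$$R(\hat\mu,\mu)\le\min_{A\in\mathcal A}R_A(\mu)\qquad\text{for all }\mu\in\mathbb R^n .\tag{2}$$

It is *strict* if the inequality is strict at every $\mu$.

### 2.1. Separation between candidates

For $A,B\in\mathcal A$, define

$$D_{AB}=\{P_A(I-P_B)P_A\}^{1/2},\qquad \Delta_{AB}=\operatorname{tr}D_{AB},\qquad \delta_{AB}=(\Delta_{AB}-2\|D_{AB}\|_{\rm op})_+ .$$

The eigenvalues of $D_{AB}$ on $S_A$ are the sines of the $d_A$ principal angles from $S_A$ to $S_B$. If $d_A>d_B$, the excess dimensions count as right angles. Thus $\Delta_{AB}$ is the sum of these sines, and $\delta_{AB}\ge\Delta_{AB}-2$. Put

$$\rho_{AB}=\frac{\delta_{AB}+\delta_{BA}}{64},\qquad N_A=\sum_{B\ne A}e^{-\rho_{AB}},\qquad \nu_{AB}=\frac{e^{-\rho_{AB}}}{N_A}\quad(B\ne A).$$

The number $N_A$ is an effective count of the close rivals of $A$. All these quantities depend on the design only.

### 2.2. The estimate

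Let $\hat R_A=\|\mathbf Y-P_A\mathbf Y\|^2+\sigma^2(2d_A-n)$ be Mallows' unbiased estimate of $R_A(\mu)$. Fix numbers $\pi_A>0$. They equal one unless stated otherwise. The first step computes exponential weights and their average,

$$w_A=\frac{\pi_A\exp(-\hat R_A/8\sigma^2)}{\sum_B\pi_B\exp(-\hat R_B/8\sigma^2)},\qquad \tilde\mu=\sum_Aw_AP_A\mathbf Y .\tag{3}$$

The second step shrinks each fit in the directions that distinguish it from its rivals:

$$\hat\mu=\tilde\mu-\frac{\sigma^2}{8}\sum_{A\ne B}w_A(w_B+\nu_{AB})\,g_{AB},\qquad g_{AB}=\delta_{AB}\frac{D_{AB}\mathbf Y}{\|D_{AB}\mathbf Y\|^2}.\tag{4}$$

The sum is over ordered pairs, and $g_{AB}=0$ when $\delta_{AB}=0$.

If the blocks $\mathbf Z_j$ are mutually orthogonal, then $D_{AB}=P_{A\setminus B}$, and $\sigma^2g_{AB}$ is the James–Stein correction for the covariates in $A$ but not in $B$. The term $w_B$ directs shrinkage toward rivals that the data support. The term $\nu_{AB}$ keeps some shrinkage active when one candidate has nearly all the weight. It is this second term that turns an exponentially small remainder into none.

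### 2.3. Computational algorithm

1. Compute an orthonormal basis matrix $Q_A$ of each $S_A$, and evaluate (3).
2. For each ordered pair, compute the thin singular value decomposition $(I-P_B)Q_A=U\Sigma W^T$. Then $D_{AB}=Q_AW\Sigma W^TQ_A^T$.
3. Evaluate (4).

No tuning parameter has to be selected. There are $M(M-1)$ pairs, so the cost is polynomial in $p$ when the candidates have bounded size.

## 3. Finite-sample risk properties

We use the following assumptions.

- **(A1)** $\varepsilon\sim N(0,\sigma^2I_n)$, with $\sigma^2$ known.
- **(A2)** For all $A,B\in\mathcal A$, the eigenvalues of $\mathbf Z_{A\cup B}^T\mathbf Z_{A\cup B}/n$ lie in $[c_l,c_u]$, where $c_l>0$. Write $C=c_u/c_l$.

Assumption (A1) permits exact risk calculations. For candidates of size at most $K$, (A2) follows from the sparse Riesz condition of Zhang and Huang (2008), applied to groups, with rank $2K$. It is not needed in Theorem 1. We place no lower bound on the nonzero effects and no bound on $K$.

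**Theorem 1.** *Suppose that (A1) holds, and let $\hat\mu$ be defined by (4).*

*(i) For any positive $\pi_A$ and every $\mu\in\mathbb R^n$,*

$$R(\hat\mu,\mu)\le\min_A\Big\{R_A(\mu)+8\sigma^2\log\frac1{\pi_A}\Big\}+8\sigma^2\log\max_A\sum_B\pi_Be^{-\rho_{AB}} .$$

*(ii) Let $\pi_A\equiv1$. If $N_A\le1/e$ and $\delta_{AB}\ge64$ for all $A\ne B$, then for every $\mu\in\mathbb R^n$,*

$$R(\hat\mu,\mu)<E\min_A\hat R_A\le\min_AR_A(\mu).$$

*These conditions hold in particular when*

$$\Delta_{AB}\ge66+32\log(M-1)\qquad\text{for all }A\neq B.\tag{5}$$

With $\pi_A\equiv1$, part (i) replaces $\log M$ by $\log(1+\max_AN_A)$, so only nearby candidates are charged for. Part (ii) gives a strict common dominator. It also shows that the minimized Mallows criterion, which is optimistic for every individual fit, is conservative in expectation for $\hat\mu$.

We now specialize to model (1).

**Theorem 2.** *Suppose that (A1) and (A2) hold. In (i) and (ii), suppose also that all candidates contain the same parametric covariates, and that*

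$$s_j\ge66\sqrt C\,\log(4p)\qquad\text{for all }j>p_1.\tag{6}$$

*(i) The family $\mathcal A$ has a common dominator if and only if no member contains another. In that case $\hat\mu$ is a strict common dominator.*

*(ii) Whether or not its members are nested,*

$$\inf_{\check\mu}\ \sup_{\mu\in\bigcup_{A\in\mathcal A}S_A}R(\check\mu,\mu)=\sigma^2\max_{A\in\mathcal A}d_A,$$

*where the infimum is over all estimates.*

*(iii) For arbitrary $\mathcal A$ and $s_j$, write $A^{\circ}=A\cap\{1,\dots,p_1\}$. Let $\varpi$ be a positive probability mass function on $\{A^\circ:A\in\mathcal A\}$, and take $\pi_A=\varpi(A^\circ)$. Then for every $\mu$,*

$$R(\hat\mu,\mu)\le\min_A\Big\{R_A(\mu)+8\sigma^2\log\frac1{\varpi(A^\circ)}\Big\}+9\sigma^2\sum_{j>p_1}\exp\Big(-\frac{s_j}{64\sqrt C}\Big).$$

For an additive model with at most $K$ nonzero curves of dimension $s$, part (ii) gives the minimax risk $\sigma^2Ks$. This is exactly its value when the support is known. In part (iii), the usual logarithmic price is paid for the parametric covariates only.

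The converses apply even to the following requirement, which is weaker than (2):

$$R(\check\mu,\mu)\le\sigma^2d_A\qquad\text{for all }A\in\mathcal A\text{ and all }\mu\in S_A.\tag{7}$$

**Theorem 3.** *Suppose that (A1) holds.*

*(i) No estimate satisfies (7) if two candidates have $S_A\ne S_B$ and $d_A-\dim(S_A\cap S_B)\le2$.*

*(ii) No estimate satisfies (7) if two candidates have $S_A\ne S_B$, $d_A=d_B$ and $\Delta_{AB}\le1/10$.*

*(iii) Let $p\ge2$, $C\ge4$ and $1\le s\le\sqrt C\log(p)/2400$, and let $\mathcal A$ consist of the $p$ singletons. There is a design with $s_j\equiv s$ and $n=s(1+\lceil16\log p\rceil)$ that satisfies (A2) with ratio $C$ and for which*

$$\inf_{\check\mu}\ \sup_{\mu\in\bigcup_{A\in\mathcal A}S_A}R(\check\mu,\mu)\ge\sigma^2\Big(s+\frac{\log p}{1200}\Big).$$

Part (i) shows why basis expansions matter: a choice between two single linear terms always carries a cost. Part (ii) holds for every pair of subspaces of equal dimension. Part (iii) shows that (6) has the right order in $C$ and $p$ jointly. Its proof also gives families with every $\Delta_{AB}\ge\log(M)/1400$ and no common dominator. Hence the order $\log M$ in (5) cannot be lowered.

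Finally, consider the iterated estimate of Dai and Ma (2012), with $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_p)$:

$$\tilde\beta=\arg\min_\beta\Big\{\|\mathbf Y-\mathbf Z\beta\|^2+\lambda_1\sum_j\frac{\|\beta_j\|}{\sqrt{s_j}}\Big\},\qquad
\hat\beta=\arg\min_\beta\Big\{\|\mathbf Y-\mathbf Z\beta\|^2+\lambda_2\sum_j\frac{\|\beta_j\|}{\sqrt{s_j}\,\|\tilde\beta_j\|}\Big\}.$$

With fixed tuning, its advantage over the oracle cannot be uniform.

**Proposition 1.** *Suppose that (A1) holds, $\mathbf Z$ has full column rank, and $\lambda_1,\lambda_2>0$ are nonrandom. For every nonempty proper subset $A$ of $\{1,\dots,p\}$, some $\beta$ with support $A$ has $R(\mathbf Z\hat\beta,\mathbf Z\beta)>\sigma^2d_A$.*

## 4. Examples

### 4.1. Two candidates

Two distinct subspaces of equal dimension have a strict common dominator if $\Delta_{AB}\ge66$. They have no common dominator if $\Delta_{AB}\le1/10$. These constants do not depend on $n$, the dimension or the pattern of angles.

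The usual distances between projections do not give such a criterion. Take two $d$-dimensional subspaces with every sine equal to $66/d$. As $d\to\infty$, both the operator norm and the Frobenius norm of $P_A-P_B$ tend to zero, yet a strict common dominator exists. Two orthogonal planes have none, by Theorem 3(i).

### 4.2. Nested candidates

For a strictly increasing chain of subspaces, $\rho_{AB}=(|d_A-d_B|-2)_+/64$. Therefore

$$1+N_A\le5+2\sum_{k\ge1}e^{-k/64}\le133 .$$

Theorem 1(i) bounds the excess risk by $40\sigma^2$ for chains of any length. This recovers, for projections, the constant bound in expectation of Bellec and Yang (2020). By Theorem 3(i), the constant cannot be zero.

### 4.3. Sparse additive models

Take $p_1=0$, bounded $K$ and $C$, and $s\asymp n^{1/5}$ basis functions, the rate used by Dai and Ma. Let $\mathcal A$ contain all supports of size $K$. Theorem 2 gives strict domination for $p$ up to $\exp(cn^{1/5})$, for some $c>0$. At that size, the remainder $4\sigma^2\log\binom pK$ of Leung and Barron has the same order as the oracle risk itself.

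If $K$ is only an upper bound, let $\mathcal A$ contain all supports of size at most $K$. Exact domination is then impossible, but the excess risk is at most $9\sigma^2p\exp\{-s/(64\sqrt C)\}$. For $p$ polynomial in $n$, this decays faster than every power of $n$.

## 5. Discussion

A basis expansion makes the oracle estimate many coefficients, which creates room for shrinkage. We have shown that this gain can pay the whole cost of not knowing the support, at every regression function. The amount available is measured by the sum of the sines of the principal angles.

The results have limits. The constants are conservative, and (6) requires far more than the five or so basis functions common in small studies. Our risk is also conditional on the design. The theorems therefore answer the question suggested by the simulations of Dai and Ma, but do not account for those particular numbers. The estimate (4) is not sparse, and it costs much more to compute than iterated penalization.

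Several questions remain open. The condition on $N_A$ is not necessary for every large family, because common dominators for mutually orthogonal problems can be added together. A criterion that is necessary and sufficient for all families is not known to us. Non-Gaussian errors and unknown variance are also not covered. For the latter, the mixing method of Giraud (2008) is a natural starting point.

## References

- Bellec PC. Optimal bounds for aggregation of affine estimators. *Annals of Statistics*. 2018; 46:30–59.
- Bellec PC, Yang D. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *International Conference on Machine Learning*. 2020. arXiv:1905.12517.
- Bock ME. Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*. 1975; 3:209–218.
- Cai TT. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics*. 1999; 27:898–924.
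- Dai D, Rigollet P, Xia L, Zhang T. Aggregation of affine estimators. *Electronic Journal of Statistics*. 2014; 8:302–327.
- Dai Y, Ma S. Variable selection for semiparametric regression models with iterated penalization. *Journal of Nonparametric Statistics*. 2012; 24:283–298.
- Dalalyan AS, Salmon J. Sharp oracle inequalities for aggregation of affine estimators. *Annals of Statistics*. 2012; 40:2327–2355.
- Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA*. 2001; 96:1348–1360.
- George EI. Minimax multiple shrinkage estimation. *Annals of Statistics*. 1986; 14:188–205.
- Giraud C. Mixing least-squares estimators when the variance is unknown. *Bernoulli*. 2008; 14:1089–1107.
- Hansen BE. Model averaging, asymptotic risk, and regressor groups. *Quantitative Economics*. 2014; 5:495–530.
- Leeb H, Pötscher BM. Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*. 2008; 142:201–211.
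- Leung G. *Improving Regression through Model Mixing*. PhD thesis, Yale University; 2004.
- Leung G, Barron AR. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*. 2006; 52:3396–3410.
- Lounici K, Pontil M, van de Geer S, Tsybakov AB. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*. 2011; 39:2164–2204.
- Rigollet P, Tsybakov AB. Sparse estimation by exponential weighting. *Statistical Science*. 2012; 27:558–575.
- Stein C. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proceedings of the Third Berkeley Symposium*. 1956; 1:197–206.
- Stein C. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*. 1981; 9:1135–1151.
- Zhang CH, Huang J. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics*. 2008; 36:1567–1594.
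- Zou H. The adaptive Lasso and its oracle properties. *JASA*. 2006; 101:1418–1429.

## Appendix

By rescaling, take $\sigma=1$. We use Stein's (1981) identity in the following form. Suppose $F:\mathbb R^n\to\mathbb R^n$ is locally absolutely continuous on almost every line parallel to a coordinate axis. Suppose also that $\|F(\mathbf Y)\|^2$ and the partial derivatives of $F$ at $\mathbf Y$ are integrable. Then

$$E\|F(\mathbf Y)-\mu\|^2=E\,U_F(\mathbf Y),\qquad U_F(y)=\|y-F(y)\|^2+2\operatorname{div}F(y)-n .$$

Regard the quantities in (3) and (4) as functions of $y$. For $A\ne B$, put

$$\omega_{AB}=w_A(w_B+\nu_{AB}),\qquad r_{AB}=\sqrt{w_B(w_B+\nu_{AB})}\ \ge w_B .$$

Define also

$$h_A=P_Ay-\tilde\mu,\qquad V=\sum_Aw_A\|h_A\|^2,\qquad \Gamma=\sum_{A\ne B}\omega_{AB}\|g_{AB}\|^2 .$$

### Lemma 1

*Stein's identity applies to $\hat\mu$, and for almost every $y$,*

$$U_{\hat\mu}\le\sum_Aw_A\hat R_A-\frac14\sum_{A\ne B}w_Ar_{AB}\delta_{AB}-\frac3{160}\Gamma .$$

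**Proof.** If $\delta_{AB}>0$, then $D_{AB}$ has rank at least three. So $\|D_{AB}\mathbf Y\|^{-2}$ is integrable, and almost every line in a given direction misses the kernel of $D_{AB}$. Off that kernel, $g_{AB}$ is smooth. Both $\|g_{AB}\|^2$ and the partial derivatives of $g_{AB}$ are bounded by a constant times $\|D_{AB}y\|^{-2}$. The weights are smooth and bounded. Since $\nabla\hat R_A=2(y-P_Ay)$, their gradients are

$$\nabla w_A=\tfrac14w_Ah_A ,\tag{8}$$

which grow at most linearly. Hence Stein's identity applies.

We begin with the calculation of Leung and Barron (2006). Because $\sum_Aw_Ah_A=0$, equation (8) gives

$$\|y-\tilde\mu\|^2=\sum_Aw_A\|y-P_Ay\|^2-V,\qquad\operatorname{div}\tilde\mu=\sum_Aw_Ad_A+\frac V4 .$$

Thus $U_{\tilde\mu}=\sum_Aw_A\hat R_A-V/2$. Write $G=\sum_{A\neq B}\omega_{AB}g_{AB}$, so that $\hat\mu=\tilde\mu-G/8$. Then

$$U_{\hat\mu}=\sum_Aw_A\hat R_A-\frac V2+\frac14\langle y-\tilde\mu,G\rangle+\frac{\|G\|^2}{64}-\frac14\operatorname{div}G .\tag{9}$$

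We treat the last three terms in turn. Since $g_{AB}\in S_A$, we have $\langle y-\tilde\mu,g_{AB}\rangle=\langle h_A,g_{AB}\rangle$. Since $\sum_{A\ne B}\omega_{AB}\le2$, we have $\|G\|^2\le2\Gamma$. For $\delta_{AB}>0$ and $D=D_{AB}$,

$$\operatorname{div}g_{AB}=\delta_{AB}\Big(\frac{\operatorname{tr}D}{\|Dy\|^2}-\frac{2y^TD^3y}{\|Dy\|^4}\Big)\ge\frac{\delta_{AB}^2}{\|Dy\|^2}=\|g_{AB}\|^2 .$$

Together with (8), this gives

$$\operatorname{div}G\ge\Gamma+\frac14\sum_{A\ne B}\omega_{AB}\langle h_A,g_{AB}\rangle+\frac14\sum_{A\ne B}w_Aw_B\langle h_B,g_{AB}\rangle .$$

Substituting in (9),

$$U_{\hat\mu}\le\sum_Aw_A\hat R_A-\frac V2-\frac7{32}\Gamma+\frac T{16},$$

where

$$T=\sum_{A\ne B}w_Aw_B\langle3h_A-h_B,g_{AB}\rangle+\sum_{A\ne B}w_A\nu_{AB}\langle3h_A,g_{AB}\rangle .$$

Now $\sum_{A,B}w_Aw_B\|3h_A-h_B\|^2=10V$ and $\sum_{A\neq B}w_A\nu_{AB}\|3h_A\|^2=9V$. The Cauchy–Schwarz inequality therefore gives $T\le\sqrt{19V\Gamma}$. Also $V/2+\Gamma/5\ge\sqrt{2V\Gamma/5}$, and $\sqrt{2/5}-\sqrt{19}/16>\sqrt2/4$. Since $7/32-1/5=3/160$, we obtain

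$$U_{\hat\mu}\le\sum_Aw_A\hat R_A-\frac14\sqrt{2V\Gamma}-\frac3{160}\Gamma .\tag{10}$$

It remains to bound the product $V\Gamma$ from below. We have

$$\|D_{AB}y\|=\|(I-P_B)(P_Ay-P_By)\|\le\|P_Ay-P_By\|,$$

and hence

$$2V=\sum_{A\ne B}w_Aw_B\|P_Ay-P_By\|^2\ge\sum_{A\ne B}w_Aw_B\|D_{AB}y\|^2 .$$

Moreover, $\|D_{AB}y\|\,\|g_{AB}\|=\delta_{AB}$. By the Cauchy–Schwarz inequality,

$$\sqrt{2V\Gamma}\ge\sum_{A\ne B}\sqrt{w_Aw_B\omega_{AB}}\ \delta_{AB}=\sum_{A\ne B}w_Ar_{AB}\delta_{AB}.$$

Inserting this in (10) proves the lemma. ∎

### Proof of Theorem 1

Let $H=\sum_Bw_B\log(\pi_B/w_B)$ and $m=\min_A\{\hat R_A+8\log(1/\pi_A)\}$. By (3),

$$\sum_Aw_A\hat R_A=8H-8\log\sum_B\pi_Be^{-\hat R_B/8}\le8H+m .$$

By symmetry, $\frac14\sum_{A,B}w_Aw_B\delta_{AB}=8\sum_{A,B}w_Aw_B\rho_{AB}$. Lemma 1 therefore yields

$$U_{\hat\mu}\le m+8\sum_Aw_A\Big\{H-\sum_Bw_B\rho_{AB}-\sum_{B\ne A}\frac{\delta_{AB}}{32}(r_{AB}-w_B)\Big\}-\frac3{160}\Gamma .\tag{11}$$

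*Part (i).* For each $A$, Jensen's inequality gives

$$H-\sum_Bw_B\rho_{AB}=\sum_Bw_B\log\frac{\pi_Be^{-\rho_{AB}}}{w_B}\le\log\sum_B\pi_Be^{-\rho_{AB}} .$$

Insert this in (11) and drop the nonpositive terms involving $r_{AB}-w_B$ and $\Gamma$. Taking expectations and using $E\hat R_A=R_A(\mu)$ proves (i).

*Part (ii).* Here $\pi_A\equiv1$. Fix $A$. Since $w_A\log(1/w_A)\le1-w_A=\sum_{B\ne A}w_B$,

$$H\le\sum_{B\ne A}w_B\log\frac e{w_B}=\sum_{B\ne A}w_B\Big\{\log(eN_A)+\rho_{AB}+\log\frac{\nu_{AB}}{w_B}\Big\}.$$

By assumption, $\log(eN_A)\le0$. Furthermore,

$$w_B\log\frac{\nu_{AB}}{w_B}\le2w_B\log\frac{r_{AB}}{w_B}\le2(r_{AB}-w_B)\le\frac{\delta_{AB}}{32}(r_{AB}-w_B).$$

So each expression in braces in (11) is nonpositive, and

$$U_{\hat\mu}\le\min_A\hat R_A-\frac{3}{160}\Gamma .$$

Since $\Gamma>0$ almost everywhere, taking expectations gives the strict inequality.

Under (5), $\delta_{AB}\ge64+32\log(M-1)$. Hence $\rho_{AB}\ge2+\log(M-1)$ and $N_A\le e^{-2}$. ∎

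### Proof of Theorem 2

For $v=\mathbf Z_{A\setminus B}\,b$, assumption (A2) gives

$$\|D_{AB}v\|^2=\min_{b'}\|\mathbf Z_{A\setminus B}\,b-\mathbf Z_Bb'\|^2\ge nc_l\|b\|^2\ge\|v\|^2/C .$$

These vectors $v$ form a space of dimension $\sum_{j\in A\setminus B}s_j$. By the min–max principle, $D_{AB}$ has at least that many eigenvalues of size $C^{-1/2}$ or more. Put $\ell_j=(s_j/\sqrt C-2)_+/64$. The function $x\mapsto(x-2)_+$ is superadditive on $[0,\infty)$, so

$$\delta_{AB}\ge64\sum_{j\in A\setminus B}\ell_j,\qquad\rho_{AB}\ge\sum_{j\in A\triangle B}\ell_j .\tag{12}$$

*Part (i).* Under (6), $\ell_j\ge\log(4p)\ge1$ for $j>p_1$, and candidates differ only in such indices. By (12),

$$N_A\le\prod_{j>p_1}(1+e^{-\ell_j})-1\le e^{1/4}-1<1/e .$$

If no member contains another, then $A\setminus B$ is nonempty for $A\ne B$. So $\delta_{AB}\ge64$, and Theorem 1(ii) applies. If $A\subsetneq B$, then $S_A\subsetneq S_B$ by (A2), and Theorem 3(i) excludes a common dominator.

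*Part (ii).* The minimax risk on the single subspace $S_A$ is $d_A$, which gives the lower bound. For the upper bound, apply (i) to the members of $\mathcal A$ that are maximal under inclusion. If there is only one, use its least squares fit.

*Part (iii).* Summing separately over the parametric and nonparametric parts of $B$, and using (12),

$$\sum_B\pi_Be^{-\rho_{AB}}\le\prod_{j>p_1}(1+e^{-\ell_j})\le\exp\Big(e^{1/32}\sum_{j>p_1}e^{-s_j/(64\sqrt C)}\Big).$$

Since $8e^{1/32}<9$, Theorem 1(i) gives the claim. ∎

### Lemma 2

*Let $u_1,\dots,u_d\in[0,1]$ have sum $\Lambda>0$, and let $e_1,\dots,e_M$ be unit vectors in $\mathbb R^k$. Define isometries from $\mathbb R^d$ into $\mathbb R^d\times\mathbb R^{kd}$ by*

$$Q_j\theta=\Big(\big(\sqrt{1-u_i^2}\,\theta_i\big)_{i\le d},\ \ e_j\otimes(u_i\theta_i)_{i\le d}\Big).$$

*Let $\psi(x)$ be the Bayes risk for estimating $\sqrt x\,e_J$ from an observation $N(\sqrt x\,e_J,I_k)$, with $J$ uniform on $\{1,\dots,M\}$. For every $L>0$, the minimax risk over the union of the ranges of the $Q_j$ is at least*

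$$d-\sum_iu_i^2-\frac{\Lambda^2}L+E\psi(X),$$

*where $X\ge0$ is a random variable with $EX=L$, $EX^2\le3L^2$ and $EX^3\le15L^3$.*

**Proof.** Use the prior $\mu=Q_J\theta$, where $J$ and the $\theta_i\sim N(0,t_i)$ are independent. Take $t_i=L/(\Lambda u_i)$ if $u_i>0$, and $t_i=t$ otherwise. The Bayes risk is the sum of the Bayes risks for the two components of $\mu$. We bound each by revealing extra information.

For the first component, reveal $J$. The posterior variance of $\theta_i$ is then $t_i/(1+t_i)$, so this component costs at least

$$\sum_i(1-u_i^2)\frac{t_i}{1+t_i}\ge d-\sum_iu_i^2-\sum_i\frac1{t_i}.$$

The last sum tends to $\Lambda^2/L$ as $t\to\infty$.

For the second component, reveal $\theta$. By sufficiency, the conditional Bayes risk is $\psi(X)$, where $X=\sum_iu_i^2\theta_i^2$. The variable $X/L$ is a convex combination of $\chi^2_1$ variables, with coefficients $u_i/\Lambda$. Jensen's inequality gives the moment bounds. ∎

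### Proof of Theorem 3

*Part (i).* If $S_B\subset S_A$, exchange $A$ and $B$, which preserves the hypothesis. We may thus assume $S_B\not\subset S_A$. Let $W=S_A\cap S_B$, with dimension $k$ and projection $P_W$. Put

$$S'_A=S_A\cap W^\perp,\qquad S'_B=S_B\cap W^\perp,\qquad \mathbf Y'=(I-P_W)\mathbf Y .$$

Suppose $\check\mu$ satisfies (7). We first remove $W$ by a standard averaging argument. For $y'\in W^\perp$, define

$$\phi_t(y')=E\{(I-P_W)\check\mu(\xi+y')\},\qquad\xi\sim N(0,(1+t)P_W).$$

Let $S'$ be either $S'_A$ or $S'_B$, and let $\eta\in S'$. Average (7) over $\mu\sim N(\eta,tP_W)$. The component in $W$ costs at least its Bayes risk $kt/(1+t)$. By Jensen's inequality,

$$E_\eta\|\phi_t(\mathbf Y')-\eta\|^2\le\dim S'+\frac k{1+t}.$$

Taking $\eta=0$ shows that the $\phi_t$ are bounded in $L^2$ of the standard Gaussian measure. By weak compactness and Mazur's lemma, some sequence of convex combinations of them, with indices $t$ tending to infinity, converges almost everywhere to a function $\phi$. Convexity and Fatou's lemma give

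$$E_\eta\|\phi(\mathbf Y')-\eta\|^2\le\dim S'\qquad(\eta\in S'),\tag{13}$$

for both choices of $S'$.

Let $P'$ be the projection on $S'_A$. Suppose $\phi(y')\ne P'y'$ on a set of positive measure. By strict convexity, the average of these two estimates then has risk below $\dim S'_A$ throughout $S'_A$. Projecting it on $S'_A$ and conditioning on the sufficient statistic $P'\mathbf Y'$ does not increase its risk. This is impossible if $\dim S'_A=0$. It is also impossible if $\dim S_A'$ is one or two, because the observation is then admissible for a normal mean under squared error (Stein 1956).

Hence $\phi=P'$ almost everywhere. But $S'_B\not\subset S'_A$, so the risk of $P'\mathbf Y'$ is unbounded on $S'_B$. This contradicts (13).

*Part (ii).* Let $d=d_A=d_B$. Choose orthonormal bases $x_i$ of $S_A$ and $x_i'$ of $S_B$ with $\langle x_i,x'_j\rangle=\cos(\varphi_i)1\{i=j\}$, where $\varphi_i\in[0,\pi/2]$. The vectors $x_i+x_i'$ and $x_i-x_i'$ are mutually orthogonal. In the coordinates they define, the two subspaces have the form in Lemma 2, with $k=1$, $e_1=1$, $e_2=-1$ and $u_i=\sin(\varphi_i/2)$. Any coordinates added or deleted in this representation are pure noise and do not affect Bayes risks.

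Since $u_i\le\sin(\varphi_i)/\sqrt2$, we have

$$\sum_iu_i^2\le\Lambda^2\le\Delta_{AB}^2/2\le1/200 .$$

In the two-point problem defining $\psi$, the posterior mean of the sign given an observation $z$ is $\tanh(\sqrt x\,z)$. So, with $\xi\sim N(0,1)$ and $|\tanh a|\le|a|$,

$$\psi(x)=x\{1-E\tanh^2(x+\sqrt x\,\xi)\}\ge x-x^2-x^3 .$$

Take $L=1/8$. Then $E\psi(X)\ge L-3L^2-15L^3=25/512$. By Lemma 2, the minimax risk on $S_A\cup S_B$ is at least $d-9/200+25/512>d$.

*Part (iii).* Let $k=\lceil16\log p\rceil$. There are unit vectors $e_1,\dots,e_p\in\mathbb R^k$ with $|\langle e_i,e_j\rangle|\le1/2$ for $i\ne j$. Indeed, by Hoeffding's inequality, normalized independent sign vectors violate this with probability at most $p(p-1)e^{-k/8}<1$.

In Lemma 2 take $M=p$, $d=s$ and $u_i\equiv u=2/\sqrt C$, and set $\mathbf Z_j=\sqrt n\,Q_j$. For $i\neq j$,

$$Q_i^TQ_j=\gamma_{ij}I_s,\qquad\gamma_{ij}=1-u^2(1-\langle e_i,e_j\rangle),\qquad|\gamma_{ij}|\le1-u^2/2 .$$

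Thus (A2) holds with $c_l=2/C$ and $c_u=2$. Also $\Lambda=su\le\log(p)/1200$.

We next bound $\psi$. Let $\hat J$ index the point $\sqrt x\,e_j$ nearest to the Bayes estimate, and let $q=P(\hat J=J)$. Compare the experiment with one in which the observation is $N(0,I_k)$ and independent of $J$. The data processing inequality gives $\mathrm{kl}(q,1/p)\le x/2$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

We have $\mathrm{kl}(3/4,1/p)\ge\frac16\log p$. For $p=2$ this follows from $\mathrm{kl}(3/4,1/2)>0.13$. For $p\ge3$ it follows from $\mathrm{kl}(3/4,1/p)\ge\frac34\log p-0.563$. Hence $q\le3/4$ whenever $x\le\frac13\log p$. The points $\sqrt x\,e_j$ are at least $\sqrt x$ apart, so $\hat J\ne J$ forces a loss of at least $x/4$. It follows that

$$\psi(x)\ge\frac x{16}\Big(1-\frac{3x}{\log p}\Big)\qquad\text{for all }x\ge0 .$$

Take $L=\log(p)/18$, so that $E\psi(X)\ge\log(p)/576$. Using $\sum_iu_i^2\le\Lambda$, Lemma 2 bounds the minimax risk below by

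$$s+\Big(\frac1{576}-\frac1{1200}-\frac{18}{1200^2}\Big)\log p\ \ge\ s+\frac{\log p}{1200}.$$

In this design, $\Delta_{\{i\}\{j\}}=s(1-\gamma_{ij}^2)^{1/2}\ge\sqrt3\,\Lambda/2$. Choose $s\ge\log(p)/1200$, and then $C$ so that $\Lambda=\log(p)/1200$. Every separation is then at least $\log(p)/1400$, as asserted after the theorem. ∎

### Proof of Proposition 1

Let $\beta^{\rm ls}$ be the least squares estimate on all covariates. The Karush–Kuhn–Tucker conditions give, for every $j$,

$$\|\mathbf Z_j^T(\mathbf Y-\mathbf Z\tilde\beta)\|\le\frac{\lambda_1}2,\qquad\|\mathbf Z_j^T(\mathbf Y-\mathbf Z\hat\beta)\|\le\frac{\lambda_2}{2\|\tilde\beta_j\|}.\tag{14}$$

Since $\mathbf Z^T\mathbf Z$ is invertible, there is a constant $L$ with two properties. First, $\|\tilde\beta-\beta^{\rm ls}\|\le L$ always. Second, $\|\hat\beta-\beta^{\rm ls}\|\le L$ whenever $\min_j\|\tilde\beta_j\|\ge1$.

Fix $b$ with support $A$, put $\mu=t\mathbf Zb$, and let $t\to\infty$ with $\varepsilon$ held fixed. Then $\|\tilde\beta_j\|\to\infty$ for $j\in A$. By (14), $P_A(\mathbf Z\hat\beta-\mu)\to P_A\varepsilon$.

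The event $\mathcal E=\{\|\beta_j^{\rm ls}\|\ge L+1\text{ for all }j\notin A\}$ does not depend on $t$ and has positive probability. On $\mathcal E$, for large $t$, every $\|\tilde\beta_j\|\ge1$, and so $\|\hat\beta_j\|\ge1$ for $j\notin A$. Consequently $\|(I-P_A)(\mathbf Z\hat\beta-\mu)\|^2\ge\lambda_{\min}(\mathbf Z^T\mathbf Z)$. Fatou's lemma gives

$$\liminf_{t\to\infty}R(\mathbf Z\hat\beta,t\mathbf Zb)\ge d_A+\lambda_{\min}(\mathbf Z^T\mathbf Z)\,P(\mathcal E)>d_A .\qquad∎$$
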